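# The Round Complexity of Federated Private Ridge Regression under Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds differentially private (DP) federated ridge regression needs when the server sees only Gaussian-noised sums of per-record contributions. Let there be $n$ sub-Gaussian records in dimension $p$, ridge parameter $\lambda$, Gaussian DP budget $\mu$, and an upload of $B\ge p$ scalars per round. In high dimensions, $p\gg (n\mu)^{2/3}$, we prove that the optimal number of rounds is
$$1+(n\mu)^{-1/3}\lambda^{-1/2}+(\lambda^2B)^{-1/5}$$
up to logarithmic factors. We also determine it for $p\ll(n\mu)^{2/3}$. Our protocol matches the error bound of DP gradient descent, up to logarithmic factors. It preconditions implicitly through a small two-sided sketch of the covariance, and improves polynomially on the rate obtained from releasing the full noisy covariance. The lower bound allows arbitrary nonlinear and adaptive encodings of the records. It shows that privacy alone forces polynomially many rounds, even with unlimited bandwidth.

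## 1 Introduction

Preconditioning is used in private federated learning to save communication rounds. DP-FC (Mehta et al., 2023) preconditions DP gradient descent (DP-GD) with a noisy feature covariance, which takes $p^2$ scalars to upload. Koskela, Kulkarni and Raninen (2026) replace this matrix by a private low-rank estimate. Every stage of their method is a sum plus Gaussian noise, so it runs under secure aggregation. When the estimate is accurate enough, they recover the error of DP-GD in fewer rounds.

This leaves open how far the number of rounds can fall, and whether the limit comes from bandwidth or from privacy. We answer both questions for ridge regression, over all protocols built from such sums.

Write $m=n\mu$. The table gives the rounds needed for excess risk $\tilde O(p/(\lambda m^2))$ when $p\gg m^{2/3}$, omitting logarithmic factors and an additive 1. The second row uses damping at the noise level $\sqrt p/m$ of Analyze Gauss (Dwork et al., 2014).

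| Method | Rounds | At $p=m$, $\lambda\approx1/m$ |
|---|---|---|
| DP-GD with momentum | $\lambda^{-1/2}$ | $m^{1/2}$ |
| Full DP-FC with momentum, upload $p^2$ | $p^{1/4}m^{-1/2}\lambda^{-1/2}$ | $m^{1/4}$ |
| This paper, $B=p$ (optimal) | $m^{-1/3}\lambda^{-1/2}+(\lambda^2p)^{-1/5}$ | $m^{1/5}$ |
| This paper, unlimited $B$ (optimal) | $m^{-1/3}\lambda^{-1/2}$ | $m^{1/6}$ |

**Related Work on sketched preconditioning.** Without privacy, our inner solver is a form of dual random projection (Zhang et al., 2013; Chowdhury et al., 2018). Nested sketched solvers appear in Dereziński et al. (2025), and acceleration of regularized solves in Frostig et al. (2015). With privacy, Arora et al. (2022) solve a randomly projected problem once, and Lev et al. (2026) iterate with private sketches of the Hessian. The small matrix that we release is the one Koskela et al. use for rank selection.

**Related Work on lower bounds.** Arjevani and Shamir (2015) prove multi-round lower bounds under a span assumption and ask for bounds without it. Braverman et al. (2020) and Dereziński et al. (2026) treat algorithms restricted to matrix-vector products. Smith et al. (2017) study interaction for locally private optimization with restricted oracles. Private covariance estimation needs about $p^{3/2}$ samples (Kamath et al., 2022; Narayanan, 2023), but this does not bound the rounds of a solver, which need not estimate the covariance.

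### 1.1 Our Contributions

- **Implicit private preconditioning.** An $s\times s$ sketch reduces the effective condition number to $O(1+1/(s\lambda))$. Privacy permits any $s\le m^{2/3}$, however large $p$ is. No spectral gap is needed, and clipping is fully analyzed (Theorem 4).
- **A lower bound caused by privacy.** In high dimensions, every summation protocol needs $\tilde\Omega(m^{-1/3}\lambda^{-1/2})$ rounds, even for inverse-polylogarithmic excess risk (Theorem 5).
- **The optimal trade-off.** The bounds match jointly in privacy, bandwidth and regularization, outside a polylogarithmic window around $p=m^{2/3}$ (Theorem 6).

## 2 The Problem

The clients hold records $(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^p$, $\|x_i\|\le1$ and $|y_i|\le1$. The number $n$ is public. Let $0<\lambda,\mu\le1$ and $\ell=\log(10np/\lambda)$. Tildes in $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. Define
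$$L(\theta)=\frac1{2n}\sum_i(x_i^\top\theta-y_i)^2+\frac\lambda2\|\theta\|^2,\qquad C=\frac1n\sum_ix_ix_i^\top,\qquad b=\frac1n\sum_iy_ix_i.$$
Write $C_\lambda=C+\lambda I$ and $\|v\|_M^2=v^\top Mv$. The minimizer $\theta_*=C_\lambda^{-1}b$ satisfies $\|\theta_*\|_{C_\lambda}\le1$ and
$$L(\theta)-L(\theta_*)=\tfrac12\|\theta-\theta_*\|_{C_\lambda}^2.$$

**Data model.** Privacy must hold for all datasets. For accuracy, the records are i.i.d. from a distribution in the class $\mathcal P_\nu$, $\nu\ge1$, defined by
$$\Pr\big(|x^\top w|>\nu t\|w\|_\Sigma\big)\le2e^{-t^2}\quad\text{for all }w\text{ and }t>0,\qquad \Sigma=\mathbb E\,xx^\top .$$
Nothing further is assumed about $\Sigma$ or the labels. The *risk* of a protocol is the supremum over $\mathcal P_\nu$ of $\mathbb E[L(\hat\theta)-L(\theta_*)]$.

**Definition 1 (Summation protocol).** In round $t=1,\dots,R$, where $R\geq 1$, the server uses public randomness and the earlier messages to choose measurable maps $\varphi_{t,i}$ from records to $\mathbb R^B$. It receives
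$$Y_t=\sum_i\varphi_{t,i}(x_i,y_i)+Z_t,\qquad Z_t\sim\mathcal N(0,I_B).$$
For every index $i$, record value $z$ and transcript, we require $\sum_t\|\varphi_{t,i}(z)\|^2\le\mu^2$. The output is any function of the messages and the public randomness.

The clients can generate $Z_t$ in shares. After rescaling the messages, full-batch DP-GD, DP-Adam, DP-FC and the whole pipeline of Koskela et al. are summation protocols.

## 3 Preliminaries of Differential Privacy

We use the add/remove relation. An adaptive composition of Gaussian mechanisms with sensitivities $\Delta_j$ and noise scales $\sigma_j$ is $\mu$-GDP if $\sum_j\Delta_j^2/\sigma_j^2\le\mu^2$ (Dong et al., 2022). If the mechanisms are sums, this is a summation protocol, also when a long message is spread over several rounds.

We need two consequences of Definition 1. The first is a version of the principle that privacy implies generalization (Dwork et al., 2015). See Brown et al. (2024) for a related analysis of clipping.

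**Lemma 2.** If the data come from $\mathcal P_\nu$ and the server computes a vector $w$, then for every $i$,
$$\Pr\big(|x_i^\top w|>\nu t\|w\|_\Sigma\big)\le3e^{-t^2/2}.$$

*Proof.* If record $i$ is omitted from all sums, then $w$ is independent of $x_i$, and the probability is at most $2e^{-t^2}$. Relative to this experiment, the true one has likelihood ratio $\exp\sum_r(\langle\varphi_{r,i},Z_r\rangle-\|\varphi_{r,i}\|^2/2)$. Its second moment is at most $e^{\mu^2}\le e$. Apply Cauchy–Schwarz. ∎

The second is the sampling argument behind small-database approximations (Blum et al., 2013).

**Lemma 3.** Let $i_1,\dots,i_q$ be independent uniform indices from a set $I$, unknown to the protocol. Then
$$\sum_t\mathbb E\Big\|\sum_{i\in I}\varphi_{t,i}-\frac{|I|}q\sum_{h\le q}\varphi_{t,i_h}\Big\|^2\le\frac{|I|^2\mu^2}q,$$
where each map is evaluated at its own record.

*Proof.* Given the data and the transcript, term $t$ is the variance of a sample average. It is at most $(|I|/q)\sum_{i\in I}\|\varphi_{t,i}\|^2$. Sum over $t$. ∎

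## 4 Implicit Private Preconditioning

### 4.1 The Protocol

Releasing a basis of a subspace of $\mathbb R^p$ incurs noise of norm about $\sqrt p/m$. Releasing $H=\Omega^\top C\Omega$ for a public $p\times s$ matrix $\Omega$ incurs only about $\sqrt s/m$. This small matrix suffices because
$$M:=(\Omega\Omega^\top C+\tau I)^{-1}=\tau^{-1}\big[I-\Omega(H+\tau I)^{-1}\Omega^\top C\big]. \tag{1}$$
The factor $\Omega^\top C$ is never released. The clients apply it to one vector at a time.

Let $c_0$ be a large absolute constant, and set
$$\tau=\lambda+c_0/s,\quad \kappa=\tau/\lambda,\quad \rho=1-\tfrac1{2\sqrt\kappa},\quad T=\lceil2\sqrt\kappa\,\ell\rceil,\quad J=\lceil c_0\ell\rceil,$$
$$Q=TJ(J+1),\qquad\Lambda=c_0\nu\ell,\qquad\sigma=\Lambda\sqrt{3Q}/m.$$
Let $\Omega$ have i.i.d. $\mathcal N(0,1/s)$ entries. Write $\mathrm{clip}_a$ for projection onto the ball of radius $a$, and put $\bar x_i=\mathrm{clip}_2(\Omega^\top x_i)$.

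**First Stage.** Release $\tilde b=b+\mathcal N(0,3I/m^2)$. Also release $\tilde H$, which is $\frac1n\sum_i\bar x_i\bar x_i^\top$ plus a symmetric matrix with independent $\mathcal N(0,48/m^2)$ upper-triangular entries.

**Second Stage.** Each remaining round evaluates one of
$$\mathsf{Full}(w,\gamma)=\tfrac1n\textstyle\sum_ix_i\,\mathrm{clip}_{\gamma\Lambda}(x_i^\top w)+\mathcal N(0,\gamma^2\sigma^2I_p),$$
$$\mathsf{Small}(w,\gamma)=\tfrac1n\textstyle\sum_i\bar x_i\,\mathrm{clip}_{\gamma\Lambda}(x_i^\top w)+\mathcal N(0,4\gamma^2\sigma^2I_s).$$
These are used in three nested loops.

1. $\mathsf{Apply}(g,\gamma)$ approximates $Mg$. Start at $z=0$. For $l=0,\dots,J-1$, set
$$z\leftarrow z-(\tilde H+\tau I)^{-1}\big[\mathsf{Small}(g/\tau+\Omega z,\,2^{J-l}\gamma)+\tau z\big].$$
Return $g/\tau+\Omega z$.
2. $\mathsf{Step}(v)$ approximates $v-(C+\tau I)^{-1}(C_\lambda v-\tilde b)$. Start at $u=v$. For $j=0,\dots,J-1$, with $\gamma_j=20\cdot2^{J-j}$, set
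$$g=\tilde b+(\tau-\lambda)v-\tau u-\mathsf{Full}(u,\gamma_j),\qquad u\leftarrow u+\mathsf{Apply}(g,\gamma_j).$$
Return $u$.
3. From $\theta_{-1}=\theta_0=0$, iterate $\theta_{t+1}=\mathsf{Step}(\theta_t)+\rho^2(\theta_t-\theta_{t-1})$. Output $\theta_T$ if $\|\theta_T\|\le\Lambda/\sqrt\lambda$, and $0$ otherwise.

### 4.2 Error Bound

**Theorem 4.** There is an absolute constant $c$ such that the following holds whenever $B\ge p$ and $(\nu\ell)^cp\le\lambda m^2$.

(i) For every integer $s$ with $c\ell\le s\le\min\{p,m^{2/3}\}$, the protocol above uses
$$O\Big(s^2/B+\ell^3\sqrt{1+1/(s\lambda)}\Big)\ \text{rounds}.$$

(ii) If $(\nu\ell)^cp^{3/2}\le m$, there is also a protocol with $O(\ell(1+p^2/B))$ rounds.

Both are $\mu$-GDP summation protocols with risk $O(\nu^2\ell^5p/(\lambda m^2))$.

The proof is in Appendix A. Part (ii) adapts the recursive preconditioning of Kamath et al. (2019).

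The difficulty in part (i) is that $M$ is not symmetric and can have norm far above $1/\tau$. We find a norm in which the iteration contracts and isotropic noise costs no more than it would under multiplication by $1/\tau$.

## 5 Lower Bound on the Number of Rounds

**Theorem 5.** There are absolute constants $c_1,c$ with the following property. Let $\nu\ge c_1\ell$ and $\ell^cp\le\lambda m^2$. Every summation protocol with risk at most $\ell^{-c}$ satisfies, for each $1\le s\le p$,
$$R\ \ge\ \ell^{-c}\min\big\{s,\ (s\lambda)^{-1/2},\ s^2/B\big\}.$$
If $s\ge\ell^cm^{2/3}$, the term $s^2/B$ can be removed from the minimum.

The proof, in Appendix B, uses a cyclic linear system built from random unitary matrices. It has three parts.

1. By Lemma 3, once a few records are disclosed, the entire transcript carries only $\tilde O(m^2/s)$ further nats about the matrices.
2. We also disclose the matrices on all directions about which the server knows too much. This is a continuous analogue of density restoration (Göös et al., 2017). On the remaining directions, a product of polylogarithmically many of the matrices has nearly Haar moments.
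3. A convex potential of the disclosed part of the resolvent moves slowly in each round.

## 6 The Optimal Number of Rounds

**Theorem 6.** Let $\nu=c_1\ell$ and $B\ge p$. There is an absolute constant $c$ such that, whenever
$$\ell^c\frac p{\lambda m^2}\le\alpha\le\ell^{-c},$$
the least number of rounds of a summation protocol with risk at most $\alpha$ is
$$R_*=\begin{cases}\tilde\Theta\big(1+m^{-1/3}\lambda^{-1/2}+(\lambda^2B)^{-1/5}\big),&p\ge\ell^cm^{2/3},\\[3pt] \tilde\Theta\big(1+\min\{p^2/B,\ (\lambda^2B)^{-1/5}\}\big),&p\le\ell^{-c}m^{2/3}.\end{cases}$$

*Proof.* Let $s_B=(B^2/\lambda)^{1/5}$, so that $s_B^2/B=(s_B\lambda)^{-1/2}=(\lambda^2B)^{-1/5}$. Note that $s^2/B\le s$ for $s\le p$.

In the first regime, apply Theorem 4(i) with $s$ equal to $\min\{m^{2/3},s_B\}$, rounded down and raised to order $\ell$ if necessary. For the lower bound, apply Theorem 5 with $s$ equal to $m^{2/3}$ times a power of $\ell$. Here $(s\lambda)^{-1/2}\le s$, since $\lambda\ge m^{-2}$. This gives the privacy term. If $s_B\le p$, taking $s=s_B$ gives the bandwidth term. Otherwise the privacy term dominates it.

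In the second regime, Theorem 5 with $s=\min\{p,s_B\}$ gives the lower bound. For the upper bound, use Theorem 4(ii) if $p\le s_B$ or $p=O(\ell)$. Otherwise use Theorem 4(i) as before. ∎

In high dimensions, bandwidth therefore stops helping once $s_B$ reaches $m^{2/3}$. In the same regime, polylogarithmically many rounds suffice exactly when $\lambda\ge\tilde\Omega(\max\{m^{-2/3},B^{-1/2}\})$.

## 7 Conclusions

For high-dimensional ridge regression, a protocol built from noisy sums can exploit curvature in about $(n\mu)^{2/3}$ dimensions and no more. A two-sided sketch attains this limit without releasing any eigenvectors.

We have not optimized logarithmic factors or resolved the window around $p=m^{2/3}$. The lower bound does not cover amplification by subsampling, or clients that combine several records nonlinearly before aggregation. These extensions, and other generalized linear models, are left open.

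## References

- Arjevani, Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Arora, Bassily, Guzmán, Menart, Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.
- Blum, Ligett, Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
- Braverman, Hazan, Simchowitz, Woodworth. The gradient complexity of linear regression. COLT, 2020.
- Brown, Dvijotham, Evans, Liu, Smith, Thakurta. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. ICML, 2024.
- Chowdhury, Yang, Drineas. An iterative, sketching-based framework for ridge regression. ICML, 2018.
- Dereziński, Epperly, Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Dereziński, Musco, Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.
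- Dong, Roth, Su. Gaussian differential privacy. JRSS B, 2022.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- Dwork, Talwar, Thakurta, Zhang. Analyze Gauss. STOC, 2014.
- Frostig, Ge, Kakade, Sidford. Un-regularizing. ICML, 2015.
- Göös, Pitassi, Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- Kamath, Li, Singhal, Ullman. Privately learning high-dimensional distributions. COLT, 2019.
- Kamath, Mouzakis, Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.
- Koltchinskii, Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
- Koskela, Kulkarni, Raninen. Federated differentially private optimization via low-rank preconditioning. arXiv:2610.31069, 2026.
- Lev, Shenfeld, Srinivasan, Ligett, Wilson. Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545, 2026.
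- Meckes, Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
- Mehta, Krichene, Thakurta, Kurakin, Cutkosky. Differentially private image classification from features. TMLR, 2023.
- Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
- Smith, Thakurta, Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Zhang, Mahdavi, Jin, Yang, Zhu. Recovering the optimal solution by dual random projection. COLT, 2013.

## A Proof of Theorem 4

### A.1 Auxiliary Results

**Lemma A.1** (Koltchinskii and Lounici, 2017; Vershynin, 2018, §9.2). Take $n$ i.i.d. vectors satisfying the tail condition of $\mathcal P_\nu$, with second moment $\Sigma\preceq I$. Put $a=(\operatorname{tr}\Sigma+u)/n$. With probability at least $1-2e^{-u}$, their empirical second moment is within $O(\nu^4(\sqrt a+a))$ of $\Sigma$ in operator norm.

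Centering is unnecessary, since the vectors can be multiplied by random signs. Apply the lemma to $(\Sigma+\lambda I)^{-1/2}x_i$. The relevant trace is at most $\min\{p,1/\lambda\}\le\sqrt{p/\lambda}\le n(\nu\ell)^{-c/2}$. Hence, with probability $1-O(e^{-3\ell})$,
$$\Sigma+\lambda I\preceq2C_\lambda. \tag{2}$$

Write
$$P=C+\tau I,\quad\Gamma=\Omega\Omega^\top,\quad D=P^{-1/2}C^{1/2},\quad\Theta=P^{1/2}C^{1/2},\quad E=D(\Gamma-I)D.$$
Then $C=D\Theta$, $\|D\|\le1$ and $\|D\|_F^2\le1/\tau\le s/c_0$. With probability $1-O(n^{-2})$,
$$\|E\|\le\tfrac1{10},\qquad\|\Omega\|\le3\sqrt{p/s},\qquad\max_i\|\Omega^\top x_i\|\le2,\qquad\|\tilde H-H\|\le\tfrac\tau{10}. \tag{3}$$
The first bound is Lemma A.1 for the columns of $\sqrt sD\Omega$. The others are standard Gaussian norm bounds, using $s\ge c\ell$. For the last, the noise has norm at most $21\sqrt s/m\le21/s$.

**Lemma A.2.** Assume (3). Define
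$$[u]=\sqrt\tau\|u\|+\beta\|\Theta u\|,\qquad\beta=40\sqrt{p/(s\tau)}.$$
Then $\|u\|_{C_\lambda}\le\|u\|_P\le[u]$. Moreover, for all $u,r$ and for $\xi\sim\mathcal N(0,I_p)$,
$$[(I-MP)u]\le\tfrac14[u],\qquad(\mathbb E[M\xi]^2)^{1/2}\le50\sqrt{p/\tau},\qquad[\Omega(H+\tau I)^{-1}r]\le2\beta\|r\|.$$

*Proof.* The first claim follows from $\|C^{1/2}u\|\le\tau^{-1/2}\|\Theta u\|$.

We have $C^{1/2}\Gamma C^{1/2}+\tau I=P^{1/2}(I+E)P^{1/2}$ and $\tau M=I-\Gamma CM$. Therefore
$$\Theta M=(I+E)^{-1}D,\qquad\tau M=I-\Gamma D(I+E)^{-1}D.$$
Since $F:=I-MP=M(\Gamma-I)D\Theta$, it follows that
$$\Theta F=(I+E)^{-1}E\,\Theta,\qquad\tau F=\big(\Gamma D(I+E)^{-1}-D\big)\Theta.$$
Also $\|D\Omega\|^2=\|D^2+E\|\le1.1$, so $\|\Gamma D(I+E)^{-1}\|\le3.5\sqrt{p/s}$. Thus
$$[Fu]\le(\tfrac18+\tfrac19)\beta\|\Theta u\|\le\tfrac14[u].$$
The root mean square of $[M\xi]$ is at most
$$\sqrt\tau\|M\|_F+\beta\|\Theta M\|_F\le(4.5+45)\sqrt{p/\tau}.$$
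Finally, $\Omega(H+\tau I)^{-1}=M\Omega$ has norm at most $3\sqrt{p/s}/\tau$, and $\|\Theta M\Omega\|\le1.2$. ∎

### A.2 The Proof of Part (i)

**Privacy and rounds.** The releases $\tilde b$ and $\tilde H$ each use squared budget $\mu^2/3$. Each of the $Q$ later queries uses $\mu^2/(3Q)$. The number of rounds is at most $1+\lceil s^2/B\rceil+Q$.

For accuracy, condition on the data, $\Omega$ and $\tilde H$, and assume (2) and (3). We first study the *ideal* process, in which $x_i^\top w$ is never clipped. Its iterates are affine in the Gaussian noise. Until we return to clipping, a norm of a random vector means the root mean square of that norm.

Put $\tilde\theta=C_\lambda^{-1}\tilde b$ and $\epsilon=200\sigma\sqrt{p/\tau}$. Then
$$\|\tilde\theta-\theta_*\|_{C_\lambda}^2\le\frac{3p}{\lambda m^2},\qquad\sqrt\kappa\,\epsilon^2=O\Big(\frac{\nu^2\ell^5p}{\lambda m^2}\Big). \tag{4}$$
For large $c$, both quantities are below any prescribed constant. In particular $\|\tilde\theta\|_{C_\lambda}\le2$ and $\epsilon\le1/100$.

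**The inner loops.** Consider $\mathsf{Step}(v)$ with $\|v-\tilde\theta\|_{C_\lambda}\le5$. Its target $u_*=v-P^{-1}C_\lambda(v-\tilde\theta)$ satisfies $\|u_*\|_{C_\lambda}\le7$. Let $u_j$ be the iterates and $\delta_j=[u_j-u_*]$. The vector passed to $\mathsf{Apply}$ is
$$g_j=-P(u_j-u_*)-\sigma\gamma_j\xi_j,\qquad\xi_j\sim\mathcal N(0,I_p).$$
Within this call, put $w_l=g_j/\tau+\Omega z_l$, $r_l=\Omega^\top Cw_l+\tau z_l$ and $a_l=2\beta\|r_l\|$. By (1),
$$w_l-Mg_j=\Omega(H+\tau I)^{-1}r_l,\qquad\text{so}\qquad[w_l-Mg_j]\le a_l.$$

Operator norm bounds give a number $Z=(10p/\lambda)^{O(1)}$ with
$$\delta_0\le Z\|v-\tilde\theta\|_{C_\lambda},\qquad a_0\le Z(\delta_j+\epsilon\gamma_j).$$
For large $c_0$ we have $2^J\ge100Zn\sqrt\kappa$.

If $\zeta_l$ is the noise in $\mathsf{Small}$, then
$$r_{l+1}=(\tilde H-H)(\tilde H+\tau I)^{-1}r_l-(H+\tau I)(\tilde H+\tau I)^{-1}\zeta_l.$$
The two matrices have norms at most $1/9$ and $10/9$. Hence $a_{l+1}\le a_l/9+\epsilon\gamma_j2^{J-l}$, and
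$$a_l\le9^{-l}a_0+3\epsilon\gamma_j2^{J-l}.$$
Lemma A.2 now gives
$$\delta_{j+1}\le\delta_j/4+\epsilon\gamma_j/4+a_J\le\delta_j/3+4\epsilon\gamma_j,$$
so
$$\delta_j\le3^{-j}\delta_0+24\epsilon\gamma_j\le0.3\gamma_j. \tag{5}$$
Consequently $\|u_j\|_{C_\lambda}\le7+\delta_j\le\gamma_j$, and
$$\|w_l\|_{C_\lambda}\le\tfrac54\delta_j+\tfrac14\epsilon\gamma_j+a_l\le2^{J-l}\gamma_j.$$
In other words,
$$\text{every query }(w,\gamma)\text{ satisfies }\|w\|_{C_\lambda}\le\gamma. \tag{6}$$

By linearity, $u_J-u_*$ is the sum of a term linear in $v-u_*$ and a centered Gaussian independent of the past. Applying the recursion to each separately bounds their $P$-norms by $5Z3^{-J}$ and $480\epsilon$.

**The outer loop.** The matrices $P$ and $C_\lambda$ commute. On an eigenvector of $P^{-1}C_\lambda$ with eigenvalue $\chi\in[1/\kappa,1]$, the error $e_t=\theta_t-\tilde\theta$ obeys
$$e_{t+1}=(1+\rho^2-\chi)e_t-\rho^2e_{t-1}+\eta_t,$$
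where $\eta_t$ is the error of $\mathsf{Step}$. Define $\omega$ by $2\rho\cos\omega=1+\rho^2-\chi$. Then
$$4\rho^2\sin^2\omega=\big(\chi-(1-\rho)^2\big)\big((1+\rho)^2-\chi\big)\ge\tfrac{15}{16}\chi.$$
Thus $\omega$ is real, $\sin^2\omega\ge\chi/5$, and $|e^{i\omega}-\rho|^2=\chi$.

The coefficient of $e_0$ in $e_t$ is $\rho^t\operatorname{Im}\big(e^{it\omega}(e^{i\omega}-\rho)\big)/\sin\omega$, of modulus at most $\sqrt5\rho^t$. The coefficient of $\eta_{t-1-j}$ is $\rho^j\sin((j+1)\omega)/\sin\omega$, of modulus at most $\rho^j\sqrt{5/\chi}$. This error therefore contributes at most $\sqrt5\rho^j\|\eta_{t-1-j}\|_P$ to $\|e_t\|_{C_\lambda}$. The independent centered parts add in squares, so
$$\|e_t\|_{C_\lambda}\le2\sqrt5\rho^t+\frac1{4n}+O(\kappa^{1/4}\epsilon).$$
This is at most $5$, which justifies the assumption on $v$ by induction. Since $\rho^T\le1/n$, equation (4) gives the claimed risk for the ideal process.

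**Clipping.** Norms now have their ordinary meaning. Couple the real and ideal processes through the same noise. With probability $1-O(n^{-2})$, both of the following hold.

- Every ideal query has $\|w\|_{C_\lambda}=O(\sqrt\ell\,\gamma)$, and $\|\theta_T\|_{C_\lambda}=O(\sqrt\ell)$. This follows from (6) and Gaussian concentration.
- Every real query has $|x_i^\top w|=O(\nu\sqrt\ell)\|w\|_\Sigma$ for all $i$. This follows from Lemma 2.

By (2) and induction over the queries, no clipping occurs when $c_0$ is large. The processes coincide and the output is $\theta_T$. On the exceptional event, the final norm test bounds the excess risk by $O(\Lambda^2/\lambda)$. This contributes only $O(\Lambda^2/(\lambda n^2))$ to the expectation. ∎

### A.3 The Proof of Part (ii)

Let $A_j=C+\max\{2^{-j},\lambda\}I$ for $0\le j\le\lceil\log_2(1/\lambda)\rceil$. Suppose the server has $P$ with $P/3\preceq A_j\preceq2P$. For $j=0$, take $P=I$.

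Release the second moment of the vectors $P^{-1/2}x_i$, with each coordinate clipped at $\Lambda$. The sensitivity is $p\Lambda^2/n$. Divide squared budget $\mu^2/3$ equally among these releases. By the assumption on $m$, all noise matrices $W$ have norm at most $1/12$ with probability $1-O(n^{-2})$.

Without clipping, the server obtains $P'=A_j+P^{1/2}WP^{1/2}$, and $\frac34A_j\preceq P'\preceq\frac54A_j$. This implies the invariant for $j+1$. Each column $w$ of $P^{-1/2}$ has $\|w\|_{C_\lambda}^2\le2$, so Lemma 2 and (2) exclude clipping as before.

With the last $P'$, release $\tilde b$ and run $Q=O(\ell)$ steps of
$$\theta\leftarrow\theta-P'^{-1}\big(\mathsf{Full}(\theta,20)+\lambda\theta-\tilde b\big)$$
from $0$. Each step contracts the $C_\lambda$-error by a factor $1/3$ and adds noise of root mean square $O(\sigma\sqrt{p/\lambda})$. Clipping and the final norm test are handled as in part (i). ∎

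## B Proof of Theorem 5

Auxiliary notation is local to this appendix. For a large absolute constant $c_2$, set
$$k=\lceil40\ell\rceil,\qquad D=4(k+1),\qquad N=\lceil c_2k\ell\rceil,\qquad\eta=1/(c_2k^2).$$
We use an integer $d\le p$ and a real $T\le d$, both at least a large power of $\ell$. Put $\rho=1-1/T$ and $\xi=d^{-20}$.

### B.1 Auxiliary Results

Let $d/2\le d'\le d$. Call a random $W\in\mathrm U(d')$ *diffuse* if, for a dense set of tuples $(v_1,\dots,v_D)$, the law of $(Wv_1,\dots,Wv_D)$ has KL divergence at most $d/(96D^2)$ from its law under Haar measure.

**Lemma B.1.** Let $W=W_N\cdots W_1$ with independent diffuse factors. Every monomial of degree at most $D$ in the real and imaginary parts of the entries of $W$ has expectation within $2^{1-N}$ of its Haar expectation.

*Proof.* Haar measure on $\mathrm U(d')$ has log-Sobolev constant at most $6/d'$ in the Frobenius metric (Meckes and Meckes, 2013). Hence a centered $L$-Lipschitz function $f$ satisfies $\mathbb Ee^{tf}\le e^{3t^2L^2/d'}$. By the entropy inequality, its mean under a law of divergence $h$ has modulus at most $L\sqrt{12h/d'}$.

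Let $\phi$ be a real-multilinear form of degree $j\le D$, and let $\|\phi\|$ be its supremum on unit vectors. Suppose that $\phi(Vv_1,\dots,Vv_j)$ has mean zero for Haar $V$ and all $v_1,\dots,v_j$. For unit vectors, this function of $V$ is $D\|\phi\|$-Lipschitz. By diffuseness and continuity in the vectors, the form
$$\phi'(v_1,\dots,v_j)=\mathbb E\,\phi(W_iv_1,\dots,W_iv_j)$$
satisfies $\|\phi'\|\le\|\phi\|/2$. It again has Haar mean zero, by invariance.

A monomial is a form of norm 1 evaluated at columns of $W$. Subtract its Haar average, which is an invariant form of norm at most 1, and apply the contraction $N$ times. ∎

**Lemma B.2.** Let $W$ be as in Lemma B.1. Fix $S$ with $\|S\|\le\rho$ and $\operatorname{rank}S\le\eta d$, and fix $v$ with $\|v\|\le1$. Put $y=W(I-SW)^{-1}v$. Then $\|\mathbb Ey\|\le\xi$, and every fixed matrix $Q$ with $\|Q\|\le1$ satisfies
$$(\mathbb E\|Qy\|^4)^{1/4}\le O(k^{3/2})\|Q\|_F/\sqrt d+\xi.$$

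*Proof.* Write $y=\sum_{j\ge0}y_j$, where $y_0=Wv$ and $y_{j+1}=WSy_j$.

First suppose $W$ is Haar. Invariance under multiplication by a phase gives $\mathbb Ey_j=0$. Orthonormalize the inputs $v,Sy_0,\dots,Sy_{k-1}$ successively, choosing any new direction in case of linear dependence. Let $f_0,\dots,f_k$ be their images under $W$. Given its predecessors, each $f_i$ is a uniform unit vector orthogonal to them. So each $f_i$ is marginally uniform, and $y_0,\dots,y_k$ lie in their span.

For a uniform unit vector $f$ and $r\ge2$, we have $(\mathbb E\|Qf\|^r)^{1/r}=O(\sqrt{r/d})\|Q\|_F$. Since $\|y_j\|\le1$, this gives, for $j\le k$,
$$(\mathbb E\|Qy_j\|^4)^{1/4}=O(\sqrt{k/d})\|Q\|_F.$$
Also $\|y_k\|^2\le(\sum_i\|Sf_i\|^2)^k$ and $\|S\|_F^2\le\eta d$. Therefore
$$\mathbb E\|y_k\|^4\le\big(O(k^2\eta)\big)^{2k}\le2^{-4k}.$$

All these expectations concern polynomials of degree at most $D$ whose coefficients have absolute sum at most $(2d)^{O(k)}$. By Lemma B.1 and the choice of $N$, passing to the actual $W$ changes them by at most $2^{-4k}$.

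Finally, $\|\sum_{j\ge k}y_j\|\le T\|y_k\|$. Summing over $j<k$ proves both claims with additive error $(k+2T)2^{-k}\le\xi$. ∎

### B.2 The Hard Distribution

Let $V_1,\dots,V_{2N}$ be independent Haar matrices in $\mathrm U(d)$. Identify $\mathbb R^{4Nd}$ with tuples $\theta=(z_1,\dots,z_{2N})$, $z_i\in\mathbb C^d$. With cyclic indices, define
$$(\mathcal A\theta)_i=z_{i+1}-\rho^{1/N}V_iz_i.$$
The least singular value of $\mathcal A$ is at least $1-\rho^{1/N}\ge1/(NT)$. Fix a unit vector $a\in\mathbb C^d$, and let $\theta^\circ$ solve $\mathcal A\theta^\circ=(0,\dots,0,a)$.

To draw a record, choose a uniform *type* $i\in[2N]$ and a uniform unit vector $g\in\mathbb C^d$. Define $(x,y)$ by
$$x^\top\theta=\tfrac12\operatorname{Re}\langle g,(\mathcal A\theta)_i\rangle,\qquad y=x^\top\theta^\circ=\tfrac12\mathbf 1_{i=2N}\operatorname{Re}\langle g,a\rangle.$$
The record depends on the matrices only through $V_i^*g$. It has $\|x\|,|y|\le1$, and
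$$\|\theta\|_\Sigma^2=\frac{\|\mathcal A\theta\|^2}{16Nd}\ge\frac{\|\theta\|^2}{16N^3T^2d}. \tag{7}$$
The spherical tail bound shows that the distribution lies in $\mathcal P_\nu$ for $\nu=2\sqrt N=O(\ell)$. This fixes $c_1$.

Split the matrices into two *chains*, with products $U_1=V_N\cdots V_1$ and $U_2=V_{2N}\cdots V_{N+1}$. On $\mathbb C^d\oplus\mathbb C^d$, define the unitary $U(z,z')=(U_2z',U_1z)$, and identify $a$ with $(a,0)$. For $\zeta=(z_1,z_{N+1})$, telescoping gives
$$\|(I-\rho U)\zeta-a\|\le\sqrt N\,\|\mathcal A(\theta-\theta^\circ)\|. \tag{8}$$

**Proposition B.3.** There is an absolute constant $c_3$ with the following property. Consider a summation protocol on $n'=O(n\ell)$ such records, with $R'\le T/\ell^{c_3}$ rounds and
$$\min\{(n'\mu)^2/d,\ R'B\}\le d^2/\ell^{c_3}.$$
Then any output $\zeta$ satisfies $\|(I-\rho U)\zeta-a\|\le1/(30\sqrt T)$ with probability at most $0.8$.

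*Proof.* We follow an observer who sees everything the server sees, together with extra disclosures. The protocol itself is unchanged. Write $\mathcal F$ for the observer's current information.

**Step 1: the disclosures.** Initially the observer knows the public randomness and all types and vectors $g$. For each type that occurs, it also draws $q=\lfloor\eta d/(4N)\rfloor$ record indices of that type, with replacement.

Split each message as $Y_t=\sum_iY_{t,i}$. Here $Y_{t,i}$ is the contribution of type $i$ plus independent $\mathcal N(0,I/(2N))$ noise. The observer sees every $Y_{t,i}$.

A chain has $N+1$ positions, before, between and after its matrices. To *disclose* a vector at a position means to reveal its successive images and preimages through the whole chain. Thus $U_h$ is always known on some subspace $K_h$, and each factor is known on the corresponding image of $K_h$.

Restrict each factor to the orthogonal complement of that image, and call the result its *remainder*. In $\mathcal F$-measurable orthonormal bases, the remainder of $U_h$ is the product of the remainders of its factors.

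Every revealed quantity depends only on $\mathcal F$, one matrix and fresh noise. Therefore the matrices stay independent given $\mathcal F$, and revealing information about one chain does not change the conditional law of the other.

The process has $2R'+2$ *phases*, alternating between the chains.

- In the first phase of a chain, disclose the vectors $g$ of its sampled records. This reveals those records and leaves the remainders Haar.
- In each later phase, reveal that chain's messages $Y_{t,i}$ for the next round. Then *repair* the chain: while some remainder has a tuple of $D$ vectors with divergence above $d/(96D^2)$, disclose that tuple.

We test only projections of rational tuples onto the undisclosed subspace, in a fixed order, so all choices are measurable. Every repair increases $\dim K_h$, so repairs terminate.

Call the state between phases *good* if $\dim K_1+\dim K_2\le\eta d$. In a good state all remainders are diffuse, so Lemma B.2 applies to the remainders of both $U_1$ and $U_2$.

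**Step 2: the state stays good.** Let $\Delta\ge0$ be the KL divergence of the conditional law of the matrices from Haar measure conditioned on the disclosed values. Initially $\Delta=0$. The chain rule gives three facts.

- A disclosure does not increase $\mathbb E\Delta$.
- A repair decreases the conditional expectation of $\Delta$ by at least $d/(96D^2)$.
- A message increases $\mathbb E\Delta$ by $I(V_i;Y_{t,i}\mid\mathcal F)$.

Let $\mathcal I$ be the sum of these mutual informations. Each is at most the expected divergence of the law of the message, given $V_i$ and $\mathcal F$, from any $\mathcal F$-measurable reference law. Choose the Gaussian of covariance $I/(2N)$ centered at the estimate from the sampled records. Lemma 3 gives
$$\mathcal I\le N(n'\mu)^2/q.$$
The Gaussian channel capacity bound also gives
$$\mathcal I\le NR'B\log(1+2Nn'^2).$$

The initial disclosures have total dimension at most $2Nq\le\eta d/2$. Repairs add expected dimension at most $96D^3\mathcal I/d$, which is at most $\eta d/200$ for large $c_3$. By Markov's inequality, all states are good with probability at least $0.99$.

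**Step 3: the known resolvent.** Let $\Pi$ project onto $K_1\oplus K_2$, and put $\Pi^\perp=I-\Pi$. Define
$$G=(I-\rho U\Pi)^{-1},\qquad\omega=\frac{\operatorname{tr}(G+G^*-I)}{2d},\qquad\Psi(z)=\rho^2\|z\|^2-\|z-a\|^2.$$
The matrix $G$ is $\mathcal F$-measurable and $\|G\|\le T$. The function $\Psi$ is concave. From $G-I=\rho U\Pi G=\rho GU\Pi$ we obtain
$$\Psi(Ga)=\rho^2\|\Pi^\perp Ga\|^2,\qquad G+G^*-I=G(I-\rho^2U\Pi U^*)G^*\succeq0. \tag{9}$$
If $y$ is orthogonal to the range of $U\Pi$, then $\|Gy\|^2=\|y\|^2+\rho^2\|\Pi Gy\|^2$. Hence
$$\|\Pi^\perp Gy\|\le\|y\|,\qquad(1-\rho^2)\|Gy\|^2\le\|y\|^2. \tag{10}$$

Consider a phase of chain 1; the other case is symmetric. Define $G^+$ and $\omega^+$ in the same way, with $K_1$ replaced by $\mathbb C^d$. These random objects are the same before and after the phase, and they also satisfy (9).

Let $E_1$ and $E_2$ be the isometries onto $K_1^\perp\oplus0$ and $0\oplus(U_1K_1)^\perp$ given by the chosen bases. If $W$ is the remainder of $U_1$, the resolvent identity gives
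$$G^+=G+\rho\,GE_2\,W(I-SW)^{-1}E_1^*G,\qquad S=\rho E_1^*GE_2.$$
By (10), $\|S\|\le\rho$. Since $E_1^*E_2=0$, we have $\operatorname{rank}S\le\operatorname{rank}(G-I)\le\operatorname{rank}\Pi$. Lemma B.2 therefore shows that in any good state, before or after the phase,
$$\big\|\mathbb E[G^+\mid\mathcal F]-G\big\|\le T^2\xi. \tag{11}$$

Apply (11) at both ends of a phase and use $\omega^+\ge0$. The conditional expectation of $\omega\mathbf 1_{\rm good}$ then grows by at most $4T^2\xi$ per phase. Initially $\omega=1$. By the maximal inequality for nonnegative supermartingales, $\omega$ exceeds $100$ in some good state with probability at most $0.02$.

Call the process *alive* if all states so far have been good and have had $\omega\le100$.

**Step 4: each phase makes little progress.** Let $h(t)=(1-t)_+^2$ and $\Phi=h\circ\Psi$. Since $h$ is convex and nonincreasing, $\Phi$ is convex.

Condition on an alive state. Put $z=Ga$, $e=\Pi^\perp z$ and $y=E_2W(I-SW)^{-1}E_1^*z$. Then $G^+a=z+\rho Gy$ and $\|E_1^*z\|\le\|e\|$. Moreover,
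$$\langle z-a,Gy\rangle=\langle\rho U\Pi z,\ y+\rho U\Pi Gy\rangle=\rho^2\langle\Pi z,Gy\rangle.$$
Expanding $\Psi$ gives $\Psi(G^+a)=\Psi(z)(1+X)$, where $X=X_1-X_2\ge-1$ and
$$X_1=\frac{2\rho\operatorname{Re}\langle e,Gy\rangle}{\|e\|^2},\qquad X_2=\frac{(1-\rho^2)\|Gy\|^2}{\|e\|^2}.$$
If $e=0$, take $X=0$.

By (10), the row vector $e^*GE_2/\|e\|$ has norm at most 1. Lemma B.2 gives $|\mathbb EX_1|\le2\xi$ and $\mathbb EX_1^2=O(k^3/d)$.

By (9) and (10), the matrix $Q=\sqrt{1-\rho^2}\,GE_2$ has $\|Q\|\le1$ and $\|Q\|_F^2\le4d\omega/T$. Lemma B.2 gives $(\mathbb EX_2^2)^{1/2}=O(k^3/T)$.

For $t\ge0$ and $X\ge-1$,
$$h(t(1+X))\le h(t)+th'(t)X+4X^2,\qquad|th'(t)|\le\tfrac12.$$
For $t\le2$, the first inequality holds because $h'$ is 2-Lipschitz. For $t>2$, its left side is at most 1 and vanishes unless $X<-1/2$. Since $T\le d$, we conclude that
$$\mathbb E[\Phi(G^+a)\mid\mathcal F]\le\Phi(Ga)+O(k^6/T).$$

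Let primes denote the state after the phase. The function $\Phi$ is $O(T^3)$-Lipschitz on the ball of radius $T$. If the new state is good, (11) and Jensen's inequality give
$$\Phi(G'a)\le\mathbb E[\Phi(G^+a)\mid\mathcal F']+O(T^5\xi).$$
Thus $\mathbb E[\Phi(Ga)\mathbf 1_{\rm alive}]$ grows by $O(k^6/T)$ per phase. It starts at $(1-\rho^2)^2\le4/T^2$, so for large $c_3$ it ends below $0.005$.

Combining this with Steps 2 and 3, with probability at least $0.95$ the final state is good and has $\Psi(Ga)\ge1/2$. In that state $\|e\|^2\ge1/2$.

**Step 5: no accurate output exists.** Condition on such a final state. Let $\epsilon=1/(30\sqrt T)$, and suppose the output succeeds with conditional probability at least $3/4$.

Put $w=\zeta-\Pi Ga$, which is $\mathcal F$-measurable, and let $r=\|\Pi^\perp w\|$. Since $(I-\rho U)\Pi Ga=a-e$, success means
$$\|w-e-\rho Uw\|\le\epsilon. \tag{12}$$
On success, $U\Pi^\perp w$ is within $2\epsilon$ of the known vector $v=(w-e-\rho U\Pi w)/\rho$. Its norm is always $r$. By Lemma B.2 with $S=0$, its conditional mean has norm at most $\xi r$.

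If $v=0$, then $r\le2\epsilon$. Otherwise its real component along $v$ is at least $r-4\epsilon$ on success and at least $-r$ always. This gives $\xi r\ge r/2-4\epsilon$. In both cases $r\le9\epsilon$.

Since $e\perp\Pi w$, Cauchy–Schwarz and (12) now give
$$\sqrt{1-\rho^2}\,\|e\|\le\sqrt{\|\Pi w\|^2+\|e\|^2}-\rho\|\Pi w\|\le2r+\epsilon\le19\epsilon.$$
The left side is at least $1/\sqrt{2T}>19\epsilon$, a contradiction. The overall success probability is therefore at most $0.05+0.75=0.8$. ∎

### B.3 The Proof of Theorem 5

Since $R\ge1$, we may assume $\min\{s,(s\lambda)^{-1/2}\}\ge\ell^c$. Set
$$d=\lfloor s/(4N)\rfloor,\qquad T=\min\{d,\ (320N^3d\lambda)^{-1/2}\}.$$
Both exceed the required power of $\ell$ when $c$ is large. Embed the hard distribution in $\mathbb R^p$ by adding zero coordinates. Discard those coordinates from all outputs, which cannot increase the excess risk. By (7), $\Sigma\succeq20\lambda I$.

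Suppose an $R$-round protocol has risk $\alpha\le\ell^{-c}$. We obtain a high-accuracy solver by restarting it. Let $\Lambda=4\sqrt{N\ell}$. Starting from $\theta_0=0$, we maintain
$$\|\theta^\circ-\theta_j\|_\Sigma\le2^{-j}.$$

At step $j$, put $u=2^j(\theta^\circ-\theta_j)/\Lambda$, so that $\|u\|_\Sigma\le1/\Lambda$. Run the protocol on $n$ fresh records with labels
$$\mathrm{clip}_1\big(2^j(y-x^\top\theta_j)/\Lambda\big)=\mathrm{clip}_1(x^\top u).$$
These labels can be computed record by record. Given the matrices and the past, the new records are i.i.d. from a distribution in $\mathcal P_\nu$.

With probability $1-O(e^{-3\ell})$, no label is clipped and (2) holds. The ridge solution is then $u_\lambda=u-\lambda C_\lambda^{-1}u$. Since $C_\lambda\succeq10\lambda I$,
$$\|u-u_\lambda\|_{C_\lambda}^2\le\lambda\|u\|^2/10\le\|u\|_\Sigma^2/200.$$
By Markov's inequality, the output $\hat u$ has excess risk at most $1/(25\Lambda^2)$, except with probability $25\Lambda^2\alpha$. In that case (2) gives
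$$\|\hat u-u\|_\Sigma\le\frac{0.4}\Lambda+\frac{0.1}\Lambda.$$
Thus $\theta_{j+1}=\theta_j+2^{-j}\Lambda\hat u$ preserves the invariant.

By (7) and (8), after $J=O(\ell)$ steps we obtain $\zeta$ with residual at most $1/(30\sqrt T)$. For large $c$, this succeeds with probability at least $0.9$.

The combined procedure is a summation protocol on $Jn$ records, with $JR$ rounds and per-record budget $\mu$. It must therefore violate a hypothesis of Proposition B.3. Either
$$JR>T/\ell^{c_3},$$
or both
$$JRB>d^2/\ell^{c_3}\qquad\text{and}\qquad(Jm)^2>d^3/\ell^{c_3}.$$
Since $d=\tilde\Theta(s)$ and $T=\tilde\Theta(\min\{s,(s\lambda)^{-1/2}\})$, this proves the first claim. If $s\ge\ell^cm^{2/3}$, the last inequality fails, so the first alternative holds. This proves the second claim. ∎
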